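# Global Fixed-Time Sliding Mode Tracking for Quadrotor UAVs When Only the Direction of the Required Force Is Regular

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent theorem states that the position error of a quadrotor can be made semi-globally finite-time stable under bounded wind. We show that no controller achieves this for all bounded winds, and we give a global replacement. Let $f$ be the specific force required to follow the reference against the wind, and assume that a bound on $\|f\|$ is known. One switched sliding mode controller with nonnegative thrust has three properties from every initial state. First, if $f\neq0$ almost everywhere and the second derivative of its direction has a known bound, the position error is fixed-time stable with any prescribed settling time. The magnitude of $f$ may be merely measurable and may come arbitrarily close to zero. Second, for $f\ne0$ almost everywhere, the controller converges in finite time with bounded inputs and rates precisely when some flight with nonnegative thrust, bounded torque and bounded rates does so, even one planned with knowledge of the future wind. Third, under every wind within the known bound, the position error obeys any prescribed decaying tolerance from the prescribed time on. The state is measured exactly and the inputs are not saturated.

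## I. Introduction

Position tracking for a quadrotor Unmanned Aerial Vehicle (UAV) is difficult in wind because thrust acts along a single body axis. A force across that axis can be opposed only after the vehicle turns [2]. Geometric control on $\mathbb{SE}(3)$ gives ultimately bounded errors under bounded disturbances [3]. Hybrid feedback gives global asymptotic tracking under constant disturbances [4], and recent designs add input limits [5], [6]. Prescribed performance control keeps the error in a funnel under restrictions on the attitude [7]. Free fall, where the desired attitude is undefined, has been treated by relaxing exact tracking to practical tracking [8].

Finite-time and fixed-time designs usually cancel the wind with a disturbance observer [9]–[11]. Such observers rely on a bound on the derivative of the disturbance. The geometric observer of [12] is exact for constant disturbances and leaves a residual error for time-varying ones. The starting point of this paper is the quaternion-based design of Ali, Hashim and Jayasiri [1], which avoids time-scale separation. Their Theorem 1 asserts semi-global finite-time stability of the position error when the wind is only bounded. That assertion cannot hold in such generality (Proposition 1 below). Its proof uses $s^\top\tanh(s)\ge k_s\|s\|$, which holds near $s=0$ only with $k_s=0$. This leaves open which winds can be rejected in finite time, and whether they can be rejected globally.

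*Contributions:* Theorem 1 answers both questions for nonnegative thrust and bounded attitude motion, provided that the required force is bounded by a known constant and is nonzero almost everywhere.

- Semi-global finite-time stability is replaced by global fixed-time stability when a bound on the second derivative of the direction of that force is known. Its magnitude needs no continuity and no positive lower bound.
- Without knowing that bound, the same controller converges in finite time whenever any flight with bounded torque and rates can.
- For all remaining winds within the known bound, including those that cause sustained free fall, it meets any prescribed decaying tolerance.

To our knowledge, no earlier quadrotor controller has either of the first two properties. The controller measures $(P,V,Q,\Omega)$ and uses neither an accelerometer nor a fast inner loop.

Several tools are borrowed: the super-twisting differentiator [13], equivalent control [14], dynamic extension of the thrust [15], implicit Lyapunov functions [16] with coupled matrix inequalities as in [17], time-to-go guidance [18], and switching through increasing gains [19]. Super-twisting with an uncertain coefficient bounded away from zero was studied in [20]. Two further steps make the result possible. Lemma 1 needs no lower bound on that coefficient. The approach law of Section IV-B reaches the reference at an exact time with bounded torque, although the required force may be arbitrarily small.

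*Organization:* Section II gives notation and two sliding mode lemmas. Section III states the problem and its obstructions. Section IV builds the controller and proves the main theorem. Section V works out two examples, and Section VI concludes.

## II. Preliminaries and Math Notations

The inertial axes are $x_I,y_I,z_I$, the Euclidean norm is $\|\cdot\|$, and $[x]_\times y=x\times y$. For a unit quaternion $Q$, the body-to-inertial rotation is $R\in\mathbb{SO}(3)$; this matrix is written $R(Q)^\top$ in [1]. Let $\lceil x\rfloor^{1/2}=|x|^{1/2}\operatorname{sgn}x$. Let $\operatorname{Sgn}x=\{\operatorname{sgn}x\}$ for $x\ne0$ and $\operatorname{Sgn}0=[-1,1]$. Both act componentwise on vectors. Solutions are absolutely continuous solutions of the resulting differential inclusions [21], and every statement concerns all solutions.

**Lemma 1.** *Let $\gamma,w$ be measurable, with $0<\gamma\le\bar\gamma$ and $|w|\le L$ almost everywhere (a.e.), where $L>0$. Consider the scalar system*
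$$\dot e=\gamma\theta-4\sqrt{\bar\gamma L}\,\lceil e\rfloor^{1/2},\qquad \dot\theta\in w-2L\operatorname{Sgn}e. \tag{1}$$
*Put $\zeta=2\sqrt{L/\bar\gamma}\,\lceil e\rfloor^{1/2}$ and $\mathcal L=\max\{|\theta|,|\zeta|,|\theta-\zeta|\}$. Then $\mathcal L(t)\le\max\{\mathcal L(0)-Lt,0\}$.*

**Proof.** Where $e\ne0$, the function $\mathcal L$ is locally Lipschitz in time and
$$\frac{d|\zeta|}{dt}=2L\,\frac{\gamma\theta}{\bar\gamma\zeta}-4L .$$
There are three cases.

- If $\theta\zeta<0$, then $\mathcal L=|\theta|+|\zeta|$ and $\dot{\mathcal L}\le3L-4L=-L$.
- If $\theta\zeta\ge0$ and $|\zeta|\ge|\theta|$, then $\mathcal L=|\zeta|$ and $\dot{\mathcal L}\le-2L$.
- If $\theta\zeta>0$ and $|\theta|>|\zeta|$, then $\mathcal L=|\theta|$ and $\dot{\mathcal L}\le L-2L=-L$.

Now take a time with $e=0$ and $\theta>0$; the case $\theta<0$ is symmetric. Choose an interval around it on which $\theta>|\zeta|$. There $e<0$ implies $\dot e>0$, so $e<0$ only on an initial subinterval, where the first case applies. On the rest of the interval, $\mathcal L=\theta$. Since $\dot e=0$ a.e. on $\{e=0\}$, whereas $\gamma\theta>0$ a.e., we have $e>0$ a.e. on that part. Hence $\dot{\mathcal L}\le-L$ there too. By continuity, $\mathcal L+Lt$ is nonincreasing on every interval where $\mathcal L>0$. ∎

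**Lemma 2.** *Let $0<\gamma_1\le\gamma_2$, $\ell>0$ and $D=\operatorname{diag}(4,3,2,1)$. There are a constant $c>0$, a continuous positive definite function $N$ on $\mathbb R^4$ with $N(\lambda^Dx)=\lambda N(x)$ for $\lambda>0$, and a bounded function $\kappa$, both smooth away from the origin, with the following property. For measurable $\gamma\in[\gamma_1,\gamma_2]$, $|w_i|\le\ell^2$ and $\tau\ge0$, the solutions of*
$$\begin{aligned}\dot x_1&=x_2+\tau^3w_1,&\dot x_2&=\gamma x_3+\tau^2w_2,\\ \dot x_3&=x_4,&\dot x_4&=\kappa(x)+w_4\end{aligned}\tag{2}$$
*satisfy $\dot N\le-c$ a.e. on $\{N>c\tau\}$. At the origin, $\kappa$ stands for the interval $[-\sup|\kappa|,\sup|\kappa|]$.*

**Proof.** We first find a row $K$ and a matrix $S>0$ such that
$$SA_\gamma+A_\gamma^\top S<0\ \ (\gamma_1\le\gamma\le\gamma_2),\qquad SD+DS>0, \tag{3}$$
where $A_\gamma$ is the matrix of (2) with $w_i=0$ and $\kappa=Kx$.

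Let $\mathcal D=\sum_i(5-i)x_i\partial_{x_i}$. Start with $W=x_1^2$ and the virtual control $x_2=-x_1$. Suppose that, for $x=(x_1,\dots,x_k)$ with $k\le3$, a positive definite form $W$ and a virtual control $Kx$ give $\dot W\le-c_1\|x\|^2$ and $\mathcal DW\ge c_1\|x\|^2$. Append $\dot x_{k+1}=\beta u$, where $\beta$ is $1$ or $\gamma$. Put $z=x_{k+1}-Kx$ and $W^+=W+\epsilon z^2$. Then
$$\mathcal DW^+\ge c_1\|x\|^2+2\epsilon z^2-c_2\epsilon|z|\|x\|,$$
which is positive definite for small $\epsilon$. With $u=-k'z$,
$$\dot W^+\le-c_1\|x\|^2+c_3|z|(\|x\|+|z|)-2\epsilon k'\beta z^2,$$
which is negative definite for large $k'$, uniformly in $\gamma$. Three such steps give (3).

For $M>0$ and $x\ne0$, define $N$ by $y^\top Sy=1$ with $y=M^{-1}N^{-D}x$. By the second inequality in (3), this has a unique, smooth solution. Set $N(0)=0$ and $\kappa=MKy$. Along (2),
$$N\dot y=-\dot NDy+A_\gamma y+M^{-1}\varpi,\qquad \varpi=\big[(\tau/N)^3w_1,\ (\tau/N)^2w_2,\ 0,\ w_4\big]^\top .$$
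Since $y^\top S\dot y=0$,
$$\dot N=\frac{y^\top SA_\gamma y}{y^\top SDy}+\frac{y^\top S\varpi}{M\,y^\top SDy}.$$
The first term is at most $-2c$ for some $c>0$ independent of $M$. On $\{N>c\tau\}$ the vector $\varpi$ is bounded independently of $M$. A large $M$ therefore makes the second term at most $c$. ∎

## III. Problem Formulation

The vehicle model is that of [1]:
$$\begin{aligned}\dot P&=V,&\dot V&=-\tfrac{\mathcal T}{m}Rz_I+gz_I+\tfrac{F_d}{m},\\ \dot R&=R[\Omega]_\times,&J\dot\Omega&=-[\Omega]_\times J\Omega+\Gamma .\end{aligned}\tag{4}$$
The inputs are the thrust $\mathcal T$ and the torque $\Gamma$, and $F_d$ is the unknown wind force. A *flight* is a solution of (4) with locally integrable inputs.

**Assumption 1.**

- A1. The mass $m>0$ and the inertia $J=J^\top>0$ are constant and known.
- A2. The reference $P_d$ is $C^2$, with a known bound on $\|\ddot P_d\|$.
- A3. The wind $F_d$ is measurable, with a known bound on $\|F_d\|$.

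### A. Errors and Error Dynamics

Let $\tilde P=P-P_d$, $\tilde V=V-\dot P_d$, $a=\mathcal T/m$ and $b=Rz_I$. Then
$$\dot{\tilde P}=\tilde V,\qquad\dot{\tilde V}=f-ab,\qquad f=gz_I-\ddot P_d+F_d/m. \tag{5}$$
We call $f$ the *demand*. Assumption 1 gives a known constant $\bar f>0$ with $\|f\|\le\bar f$.

For $\ell>0$, we write $f\in\mathcal W_\ell$ on an interval if, a.e. on it,
$$f=a^*b^*,\qquad 0<a^*\le\bar f,\qquad\|b^*\|=1,\qquad\|\ddot b^*\|\le\ell^2, \tag{6}$$
where $a^*$ is measurable and $b^*$ has a Lipschitz derivative. Since $\|\dot b^*\|^2=-b^{*\top}\ddot b^*$, the pair $(b^*,\dot b^*)$ lies in the compact set
$$\mathcal B_\ell=\{(\beta,\nu):\ \|\beta\|=1,\ \beta^\top\nu=0,\ \|\nu\|\le\ell\}.$$
For such a demand, the full tracking error is
$$\mathcal E=\|\tilde P\|+\|\tilde V\|+\|b-b^*\|+\|\dot b-\dot b^*\| .$$

### B. Obstructions to Exact Tracking

A flight *tracks in finite time* if $\tilde P=0$ on some half-line. A controller is *causal* if the motion up to time $t$ depends only on the demand before $t$.

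**Proposition 1.**

*(i) For every reference and every $\delta>0$, there is a wind with $\|F_d\|\le\delta$ under which no flight tracks in finite time, even with thrust of either sign. For constant $P_d$, the Lipschitz wind $F_d=\delta|\sin t|\,x_I$ has this property.*

*(ii) Consider the demands that vanish on each $[k,k+\frac12)$ and equal $x_I$ or $y_I$ on each $[k+\frac12,k+1)$, $k=0,1,\dots$. Each is tracked exactly by a flight with nonnegative thrust, bounded torque and bounded angular velocity. Every causal controller fails to track at least one of them in finite time.*

**Proof.** Along any flight $b$ is $C^1$, and $f\times b=0$ a.e. on any interval where $\tilde P=0$.

(i) At each positive integer time, let the wind jump between two values in the $\delta$-ball chosen so that the one-sided limits of $f$ are linearly independent. The continuous vector $b$ cannot be parallel to both. For the hover example, exact tracking forces $b=\pm f/\|f\|$ with a constant sign, and this is not differentiable at multiples of $\pi$.

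(ii) A flight that knows the demand can turn during each interval where $f=0$, using one of finitely many smooth slews. Against a causal controller, choose the value on $[k+\frac12,k+1)$ inductively so that it is not parallel to $b(k+\frac12)$. ∎

Part (i) shows that a condition on the direction of $f$ is needed. Part (ii) shows that the requirement $f\neq0$ a.e. cannot simply be dropped. That requirement holds automatically when $\|\ddot P_d\|+\|F_d\|/m<g$.

## IV. Control Synthesis

We first reconstruct the demand, then design the feedback laws, and finally analyze the closed loop. In this section $C$ denotes constants that depend only on $\bar f$. Constants in $O(\cdot)$ may also depend on $\ell$ and on the gains.

### A. Reconstruction of the demand

With $\hat b=r/\max\{\|r\|,\frac12\}$, the estimator is
$$\begin{aligned}
\dot{\hat V}&=\Phi-ab,&\Phi&\in\bar f\operatorname{Sgn}(\tilde V-\hat V),\\
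\dot e&=\Phi-(\hat b^\top\Phi)r-4\sqrt{2\ell\bar f}\,\lceil e\rfloor^{1/2},&\dot r&\in4\ell\operatorname{Sgn}e,\\
\dot\xi&=\hat\nu+4\ell\lceil\hat b-\xi\rfloor^{1/2},&\dot{\hat\nu}&\in2\ell^2\operatorname{Sgn}(\hat b-\xi),\\
\dot\sigma&=\hat b^\top\Phi-\alpha,&\alpha&\in\tfrac{\bar f}{2}(1+\operatorname{Sgn}\sigma).
\end{aligned}\tag{7}$$
To *start it from* $(\beta,\nu)$, where $\|\beta\|=1$, means to set $\hat V=\tilde V$, $e=0$, $r=\xi=\beta$, $\hat\nu=\nu$ and $\sigma=0$. The relay outputs $\Phi$ and $\alpha$ enter the closed loop affinely, so the equivalent control never has to be extracted.

**Lemma 3.** *For every $\epsilon>0$ there is $\eta=\eta(\epsilon,\ell,\bar f)>0$ with the following property. Suppose that $f\in\mathcal W_\ell$ on $[t',\infty)$ and that (7) is started at $t'$ with $\|\beta-b^*(t')\|+\|\nu-\dot b^*(t')\|\le\eta$. Then, whatever the inputs,*
$$\|\hat b-b^*\|+\|\hat\nu-\dot b^*\|+|\alpha-a^*|$$
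*is at most $\epsilon$ for a.e. $t\ge t'$ and is zero for a.e. $t\ge t'+\epsilon$.*

**Proof.** The derivative of $\tilde V-\hat V$ is $f-\Phi$, so its components are nonincreasing in absolute value. Hence $\hat V=\tilde V$, and $\Phi=f$ a.e.

Put $q=\hat b^\top b^*$, $r^*=b^*/q$ and $\theta=r^*-r$. While $\|r-b^*\|\le\frac14$, the vector $\hat b$ is a unit vector and $\|\dot{\hat b}\|\le8\sqrt3\,\ell$. Therefore
$$|\dot q|=\big|(\dot{\hat b}-\dot b^*)^\top(b^*-\hat b)\big|\le15\ell\,\|\hat b-b^*\| .$$
Since $\dot r^*=\dot b^*/q-\dot q\,b^*/q^2$, there is an absolute constant $\eta_0\in(0,\frac14)$ such that $\|r-b^*\|\le\eta_0$ implies $q\ge\frac12$ and $\|\dot r^*\|\le2\ell$.

In that region $\Phi-(\hat b^\top\Phi)r=qa^*\theta$. Each component of $(e,\theta)$ thus satisfies (1) with $\gamma=qa^*$, $\bar\gamma=\bar f$ and $L=2\ell$. If $\vartheta$ is the angle between $\hat b$ and $b^*$, then
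$$\|\theta\|^2=(1-\|r\|)^2+\tan^2\vartheta .$$
It follows that $\|r-b^*\|\le2\|\theta\|$ and $\|\theta(t')\|\le2\eta$. Because $e(t')=0$, Lemma 1 gives $\|\theta\|\le2\eta$. For $4\eta<\eta_0$ the region is therefore never left, and $r=\hat b=b^*$ from time $t'+\eta/\ell$ on.

Next, $\hat b^\top\Phi=qa^*\in[0,\bar f]$, so $|\sigma|$ is nonincreasing. Hence $\sigma=0$, and $\alpha=qa^*$ a.e.

Finally, up to time $t'+\eta/\ell$ the derivatives of $\xi$ and $\hat\nu$ are bounded, so $b^*-\xi$ and $\dot b^*-\hat\nu$ are $O(\eta)$. Afterwards their components satisfy (1) with $\gamma=\bar\gamma=1$ and $L=\ell^2$. By Lemma 1 they remain $O(\sqrt\eta)$ and vanish within a further time $O(\sqrt\eta)$. ∎

### B. Control design for translation and attitude dynamics

**Dynamic extension.** Introduce a controller state $\rho$, and put $n=\rho b$ and $\omega_z=z_I^\top\Omega$. For a command $u\in\mathbb R^3$, apply
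$$\begin{aligned}\ddot\rho&=b^\top u+\rho\|\dot b\|^2,\\ \Gamma&=[\Omega]_\times J\Omega+JR^\top\Big(\tfrac1\rho\,b\times(u-2\dot\rho\dot b)+\omega_z(\dot b-b)\Big).\end{aligned}\tag{8}$$
Differentiating $R\Omega=b\times\dot b+\omega_zb$ gives
$$R\dot\Omega=b\times\ddot b+\dot\omega_zb+\omega_z\dot b. \tag{9}$$
Comparison with (8) yields $\dot\omega_z=-\omega_z$ and $b\times\ddot n=b\times u$. The first line of (8) yields $b^\top\ddot n=b^\top u$. Thus $\ddot n=u$.

The extension is started with $\rho=1$ and $\dot\rho=0$. If $\rho$ ever reaches $\frac12$ or $2$, thrust and torque are set to zero until the next acquisition maneuver, defined below. We call this a *cutoff*.

**Feedback laws.** For a time-to-go $\tau\ge0$, define the approach curve
$$P^\circ(\tau,\beta,\nu)=-\tfrac{\tau^2}{2}\beta-\tfrac{\tau^3}{3}\nu,\qquad V^\circ(\tau,\beta,\nu)=\tau\beta+\tfrac{\tau^2}{2}\nu,$$
and the errors
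$$x_1=\tilde P-P^\circ(\tau,\hat b,\hat\nu),\quad x_2=\tilde V-V^\circ(\tau,\hat b,\hat\nu),\quad x_3=\hat b-n,\quad x_4=\hat\nu-\dot n .$$
The *approach law* and the *hold law* are
$$a=(\alpha+1)\rho,\qquad u=-\kappa(x), \tag{10}$$
$$a=\alpha\rho,\qquad u\in x_4+2\ell^2\operatorname{Sgn}(x_3+x_4). \tag{11}$$
In (10), $\kappa$ comes from Lemma 2 with $[\gamma_1,\gamma_2]=[1,1+\bar f]$ and is applied to each axis separately. Under either law, and after a cutoff, $a\ge0$ and $\|\dot{\tilde V}\|\le3\bar f+2$.

Suppose that the estimates are exact and $\dot\tau=-1$. Under (10) we have $\dot{\tilde V}=-b^*+(1+a^*)x_3$, and differentiation gives
$$\begin{aligned}\dot x_1&=x_2+\tfrac{\tau^3}{3}\ddot b^*,&\dot x_2&=(1+a^*)x_3-\tfrac{\tau^2}{2}\ddot b^*,\\ \dot x_3&=x_4,&\dot x_4&=\kappa(x)+\ddot b^*.\end{aligned}\tag{12}$$
This is (2) on each axis. The extra unit of thrust keeps the coefficient of $x_3$ away from zero. The approach curve absorbs that thrust up to terms that vanish at the rates allowed by Lemma 2.

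Under (11) with exact estimates, the sliding variable $s=x_3+x_4$ satisfies
$$\dot s\in\ddot b^*-2\ell^2\operatorname{Sgn}s,\qquad\dot x_3=s-x_3,\qquad\dot{\tilde V}=a^*x_3. \tag{13}$$
In particular, the set $\{\tilde P=\tilde V=x_3=x_4=0\}$ is invariant.

**Transfers.** The next maneuver brings an arbitrary state close to the approach curve.

**Lemma 4.** *Given a state with errors $(\tilde P_0,\tilde V_0)$, a duration $h>0$, targets $P^\circ,V^\circ\in\mathbb R^3$ and $(\beta,\nu)\in\mathcal B_\ell$, there are bounded inputs with $a\ge0$, independent of $f$, after which*
$$(b,\dot b)=(\beta,\nu),\qquad\|\tilde P-P^\circ\|\le\tfrac12\bar fh^2,\qquad\|\tilde V-V^\circ\|\le\bar fh .$$
*Throughout the maneuver,*
$$\|\tilde V\|\le C\big(\|\tilde P_0-P^\circ\|/h+\|\tilde V_0\|+\|V^\circ\|+h\big). \tag{14}$$

**Proof.** Work on $[0,h]$. Choose a $C^2$ curve in $\mathbb{SO}(3)$ with the given initial attitude and rate and with the required final values of $(b,\dot b)$. Let it rest on nine intervals of length $h/20$ centered at $kh/10$, $k=1,\dots,9$, with $b$ equal in turn to
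$$x_I,\,-x_I,\,x_I,\quad y_I,\,-y_I,\,y_I,\quad z_I,\,-z_I,\,z_I .$$
The torque is read off from (4). Apply a constant thrust on each rest interval and none elsewhere, subject to
$$\int_0^hab\,dt=\tilde V_0-V^\circ,\qquad\frac1h\int_0^h(h-t)\,ab\,dt=\frac{\tilde P_0-P^\circ}{h}+\tilde V_0 .$$
On each axis these are two independent linear equations for three impulses. Their coefficients are fixed, and $(1,2,1)$ is a null vector. Adding a multiple of it to a particular solution gives nonnegative impulses, bounded by a constant times the right-hand sides. Integrating (5) with $\|f\|\le\bar f$ gives all the estimates. ∎

**Acquisition.** The maneuver $\mathcal A(\ell,d)$, begun at time $t_a$, uses $\tau=t_a+d-t$ and two parameters, $h_0\le d/4$ and an integer $k_*\ge3$.

1. *Coast.* Apply zero inputs until $t_a+d/2$. Let $\beta_1$ and $\beta_2$ be the directions of the increments of $\tilde V$ over $[t_a,t_a+h_0^2]$ and $[t_a+h_0-h_0^2,\,t_a+h_0]$, taking $z_I$ for a zero increment. At $t_a+h_0$, start (7) from $(\beta_2,(\beta_2-\beta_1)/h_0)$.
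2. *Transfer.* Perform consecutive transfers of durations $h_k=2^{-k}d$, $k=3,\dots,k_*$. In each, $(\beta,\nu)$ is a point of $\mathcal B_\ell$ nearest to $(\hat b,\hat\nu)$ at its beginning. The targets are $P^\circ(\tau,\beta,\nu)$ and $V^\circ(\tau,\beta,\nu)$, with $\tau$ evaluated at its end.
3. *Approach.* Start (8) and apply (10) until $t_a+d$.

Afterwards the hold law (11) is applied, with all controller states carried over. Note that Step 3 begins with $\tau\in[d/4,d/2]$.

**Lemma 5.** *For each $\ell>0$ there is $d_\ell\in(0,\min\{1,1/\ell\}]$ such that, for each $d\in(0,d_\ell]$, the parameters $h_0,k_*$ can be chosen independently of the state and the wind so that the following hold. Here $(\tilde P_0,\tilde V_0)$ are the errors at $t_a$.*

*(i) For every demand with $\|f\|\le\bar f$, we have $\|\tilde P\|\le C(\|\tilde P_0\|+d\|\tilde V_0\|+d^2)$ on $[t_a,t_a+d]$. At $t_a+d$, we have $\|\tilde P\|\le Cd^2$ and $\|\tilde V\|\le Cd$.*

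*(ii) If $f\in\mathcal W_\ell$ on $[t_a,\infty)$, then no cutoff occurs, and $\mathcal E=0$ from $t_a+d$ on while the hold law is kept. Moreover, $\|\tilde V\|\le C(\|\tilde P_0\|/d+\|\tilde V_0\|+d)$ on $[t_a,t_a+d]$.*

**Proof.** (i) Since $\ell d\le1$, all targets satisfy $\|P^\circ\|\le d^2$ and $\|V^\circ\|\le d$. By Lemma 4, every transfer ends with $\|\tilde P\|\le Cd^2$ and $\|\tilde V\|\le Cd$. Multiplying (14) by the duration bounds the displacement within a transfer. This gives the stated bound in the first transfer and the bound $Cd^2$ in each later one. In Steps 1 and 3 we have $\|\dot{\tilde V}\|\le C$, which completes (i).

(ii) Each increment in Step 1 is a positive multiple of a weighted mean of $b^*$ over an interval of length $h_0^2$. Hence
$$\|\beta_1-b^*(t_a)\|\le2\ell h_0^2,\qquad\|\beta_2-b^*(t_a+h_0)\|\le2\ell h_0^2 .$$
The estimator thus starts with error $O(h_0)$. Choose $h_0$ so that Lemma 3 applies with $\epsilon=d/4$. The estimates are then exact from $t_a+d/2$ on.

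By Lemma 4 and the Lipschitz continuity of $b^*$ and $\dot b^*$, Step 3 begins with $x=O(h_{k_*})$. Choose $k_*$ so large that $N\le cd/4\le c\tau$ at that time, on each axis. By (12) and Lemma 2, $N-c\tau$ is nonincreasing whenever it is positive. So $N\le c\tau$ throughout Step 3.

Choose $d_\ell$ so small that $N\le cd_\ell$ on each axis implies $\|x_3\|\le\frac14$. Then $\rho=\|n\|\in[\frac34,\frac54]$, and no cutoff occurs. At $\tau=0$ we obtain $x=0$, that is, $\tilde P=\tilde V=0$, $n=b^*$ and $\dot n=\dot b^*$. By (13) these equalities persist.

It remains to bound the velocity. In the first transfer, (14) gives the stated bound. Since $\ell d\le1$ and the estimates are exact, consecutive position targets differ by at most $Cdh_k$. Transfer $k>3$ therefore starts within $Cdh_k+2\bar fh_k^2$ of its position target, and (14) gives $\|\tilde V\|\le Cd$. Steps 1 and 3 each change the velocity by at most $Cd$. ∎

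**Supervisor.** The design data are a settling time $t_s>0$, a nominal constant $\ell>0$, and a nonincreasing tolerance $\varepsilon:[0,\infty)\to(0,\infty)$. Choose nonincreasing numbers $\Delta_j$, $j\ge1$, such that each $1/\Delta_j$ is an integer and
$$\Delta_1\le\tfrac12\min\{1,t_s\},\qquad\Delta_j\le d_{j\ell},\qquad C_*\Delta_j^2\le\varepsilon(j+1). \tag{15}$$
The constant $C_*$ depends only on $\bar f$ and is fixed in the proof below. Divide each $[j-1,j]$ into cells of length $\Delta_j$, and let $0=t_0<t_1<\cdots$ be the cell endpoints.

At $t=0$, start (7) from $(b(0),\dot b(0))$, start (8), and apply the hold law. At each $t_k$ with $k\ge1$, let $\mu_k$ be the maximum of $\|\tilde P\|^{1/2}+\|\tilde V\|$ over the preceding cell. If an acquisition began in that cell, take the maximum only from the end of its Step 3. Then act as follows:

- If $\mu_k=0$, change nothing.
- If $\mu_k>0$, begin $\mathcal A\big(j\ell,\min\{\mu_k,\Delta_j/2\}\big)$, where $t_k\in[j-1,j)$. The gains in (7), (10) and (11) are now those for $j\ell$.

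### C. Overall stability analysis

**Theorem 1.** *Let Assumption 1 hold, and fix $t_s$, $\ell$ and $\varepsilon$ as above. For every initial state $(P,V,Q,\Omega)$ and every wind satisfying A3, closed-loop solutions exist, extend to $[0,\infty)$, and have $\mathcal T\ge0$. They satisfy the following.*

*(a) If $f\in\mathcal W_\ell$ on $[0,\infty)$, then the translational error is globally fixed-time stable. That is, $\mathcal E(t)=0$ for all $t\ge t_s$, and $\sup_t(\|\tilde P\|+\|\tilde V\|)\to0$ as $\mathcal E(0)\to0$, uniformly over $\mathcal W_\ell$.*

*(b) If $f\ne0$ a.e., the following are equivalent:*

1. *Some flight with nonnegative thrust, bounded torque and bounded angular velocity tracks in finite time.*
2. *There is $\ell'>0$ such that $f\in\mathcal W_{\ell'}$ on some half-line.*
3. *Every closed-loop solution tracks in finite time, with bounded inputs and bounded angular velocity.*

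*(c) With no further condition on the wind, $\|\tilde P(t)\|\le\varepsilon(t)$ for all $t\ge t_s$.*

**Proof.** *Existence.* Each cell contains finitely many changes of mode. In each mode the closed loop is an inclusion with compact convex values, measurable in time and upper semicontinuous in the state, so solutions exist locally [21]. The estimator has linear growth. Under (10) or (11), the equations for $(n,\dot n,\omega_z)$ also have linear growth, and these variables bound $\Omega$ while $\rho\ge\frac12$. Coasts, transfers and cutoffs have bounded inputs. Hence solutions are complete, and the inputs are bounded on bounded intervals. The thrust is nonnegative in every mode.

*(a)* Suppose that $\mu_1>0$. An acquisition begins at $t_1=\Delta_1$. By Lemma 5(ii), $\mathcal E=0$ from time $\frac32\Delta_1\le t_s$ on, and all later $\mu_k$ vanish.

Suppose instead that $\mu_1=0$. Then $f=ab$ a.e. on the first cell. Since $a\ge0$ and $a^*>0$ a.e., this forces $b=b^*$ there, so $\mathcal E(0)=0$. By Lemma 3, applied with arbitrarily small $\epsilon$, the estimates are exact from the start. By (13), $\mathcal E=0$ for all time.

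For stability, take a small $\epsilon>0$ and let $\mathcal E(0)\le\min\{\epsilon,\eta(\epsilon,\ell,\bar f)\}$. On $[0,\epsilon]$ the command $u$ is bounded as long as $n-b^*$ and $\dot n-\dot b^*$ are small. These two errors therefore remain $O(\epsilon)$ on that interval. After time $\epsilon$, (13) holds and each $|s_i|$ is nonincreasing, so they remain $O(\epsilon)$ on the whole first cell. Hence $\dot{\tilde V}=a^*b^*-\alpha n=O(\epsilon)$ there, and $\mu_1=O(\sqrt\epsilon)$.

If $0<\mu_1\le\Delta_1/2$, the acquisition has $d=\mu_1$ and begins with $\|\tilde P\|\le d^2$ and $\|\tilde V\|\le d$. Lemma 5 then gives $\|\tilde P\|\le C\mu_1^2$ and $\|\tilde V\|\le C\mu_1$ during it. The error is zero afterwards.

*(b)* Statement 3 implies statement 1. If statement 1 holds, then $f=ab$ a.e. on a half-line, so $a=\|f\|\in(0,\bar f]$ a.e. there. Bounded $\Gamma$ and $\Omega$ give bounded $\dot\Omega$, and hence bounded $\ddot b$. This is statement 2 with $b^*=b$.

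Now assume statement 2 on $[t',\infty)$. Suppose that an acquisition begins after $t'$ at a level $j$ with $j\ell\ge\ell'$. Since $\mathcal W_{\ell'}\subset\mathcal W_{j\ell}$, Lemma 5(ii) shows that it ends in exact tracking and is the last one. If no such acquisition occurs, there are only finitely many acquisitions, so $\mu_k=0$ for all large $k$. In both cases $\tilde P=0$ on a half-line.

On that half-line $a=\|f\|>0$ a.e., so no cutoff is in force and eventually $b=b^*$. Since $\dot\omega_z=-\omega_z$, the identity $R\Omega=b\times\dot b+\omega_zb$ and (9) show that $\Omega$ and $\dot\Omega$ are bounded. By (4), so is $\Gamma$. This proves statement 3.

*(c)* Consider any cell other than the first, and let $\Delta_j$ be its length. Either it begins with $\tilde P=\tilde V=0$ and contains no acquisition, or it contains the end of an acquisition with $d\le\Delta_j$. In the second case Lemma 5(i) applies. In both cases $\|\dot{\tilde V}\|\le C$ for the remainder of the cell. The cell therefore ends with
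$$\|\tilde P\|\le C\Delta_j^2,\qquad\|\tilde V\|\le C\Delta_j .$$
The next cell is no longer than $\Delta_j$. Lemma 5(i) and the same acceleration bound give $\|\tilde P\|\le C_*\Delta_j^2$ throughout it, where $C_*$ depends only on $\bar f$. That cell lies in $[0,j+1]$, so (15) gives $\|\tilde P(t)\|\le\varepsilon(t)$ on it. This covers all $t\ge t_2=2\Delta_1$, and $2\Delta_1\le t_s$. ∎

When the demand stays away from zero, small errors can be removed by a time-invariant law that also keeps the thrust direction close to its target.

**Corollary 1.** *Let $f\in\mathcal W_\ell$ on $[0,\infty)$, with $a^*\ge a_1$ for a known $a_1>0$. Start (7) from $(b(0),\dot b(0))$ and start (8). Apply $a=\alpha\rho$ and $u=-\kappa(x)$ with $\tau\equiv0$, where $\kappa$ comes from Lemma 2 for $[\gamma_1,\gamma_2]=[a_1,\bar f]$. Then for every $\epsilon>0$, a sufficiently small $\mathcal E(0)$ gives $\mathcal E(t)\le\epsilon$ for all $t\ge0$ and $\mathcal E(t)=0$ for all $t\ge\epsilon$.*

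**Proof.** Given a small $\epsilon'>0$, take $\mathcal E(0)\le\epsilon'$ so small that Lemma 3 makes the estimates exact after time $\epsilon'$. Until then $u$ and $a$ are bounded, so $\mathcal E$ and $x$ are $O(\epsilon')$. Afterwards each axis obeys (2) with $\tau=0$ and $\gamma=a^*$, so $\dot N\le-c$ until $x=0$. Since $b=n/\|n\|$, we have $\mathcal E=O(\|x\|)$ for small $x$. Taking $\epsilon'$ small enough finishes the proof. ∎

**Remark 1.** The input bounds in Theorem 1(b) depend on the solution. Some such dependence is unavoidable in fixed time, because (5) gives $\|\tilde V(0)\|\le t_s(\bar f+\sup a)$. In part (c) the inputs may grow without bound. The transfers turn the vehicle through large angles, so the stability in part (a) concerns $(\tilde P,\tilde V)$, whereas Corollary 1 also covers the thrust direction. The heading is not prescribed. The relays and the test $\mu_k=0$ presuppose exact measurements, and no robustness to noise or sampling is claimed.

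## V. Numerical Examples

The following values are computed in closed form; no simulation is reported.

*The test case of [1].* Here $m=1$, $P_d=[2\sin0.3t,\ 4\sin0.15t,\ 2+0.1t]^\top$ and $F_d=0.01\cos(0.1t)\,[1,1,1]^\top$. With $g=9.81$,
$$9.8\le\|f\|\le9.83,\qquad\|\dot f\|\le0.06,\qquad\|\ddot f\|\le0.017 .$$
For $b^*=f/\|f\|$ this gives
$$\|\ddot b^*\|\le\frac{\|\ddot f\|}{\|f\|}+\frac{3\|\dot f\|^2}{\|f\|^2}<0.002 .$$
Theorem 1(a) therefore applies with $\bar f=10$ and $\ell=0.05$, from every initial state and for any $t_s$. The gains in the second and third lines of (7) are $4$, $0.2$, $0.2$ and $0.005$. Corollary 1 applies with $a_1=9.8$.

*A discontinuous wind with instants of free fall.* Let $P_d=-g\cos t\,z_I$ and $b^*=[\sin t,\ 0,\ \cos t]^\top$. For any measurable $\chi:[0,\infty)\to(0,1]$, let
$$F_d=mg(1-\cos t)\,\big(\chi(t)b^*-z_I\big).$$
Then $f=g(1-\cos t)\chi(t)\,b^*$. This demand turns through full circles, vanishes at every multiple of $2\pi$, and may be nowhere continuous between those instants. It belongs to $\mathcal W_1$ with $\bar f=2g$. One controller therefore gives $\tilde P=0$ for all $t\ge t_s$, for every such $\chi$ and every initial state.

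## VI. Conclusion

Boundedness of the wind does not suffice for finite-time quadrotor tracking. For a bounded required force that is nonzero almost everywhere, finite-time tracking with nonnegative thrust, bounded torque and bounded rates is possible exactly when the direction of that force eventually has a bounded second derivative. A single controller attains it in all these cases from every initial state. It does so within a prescribed time when a bound on that derivative is known and valid from the start, and it meets a prescribed tolerance under every other wind within the known bound. The corresponding characterization remains open for reversible thrust, and for demands that vanish on a set of positive measure containing no interval.
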